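# Lyapunov Exponents in Variational Path Estimation and Parameter Inference of Hidden Diffusions with Small Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a dissipative, uniformly elliptic diffusion with noise intensity $\varepsilon$, observed in Gaussian noise at $T$ equally spaced times. Its posterior is approximated by path laws whose marginals are mixtures of a fixed number of Gaussians. For a hyperbolic drift and ergodic data, the article determines the limit of the optimal variational objective per unit time as $\varepsilon\to0$ and $T/\log(1/\varepsilon)\to\infty$. The limit is a least squares fit by deterministic orbits, penalized by the sum of their positive Lyapunov exponents. The exact negative log-likelihood obeys the same formula, with a conditional Kolmogorov–Sinai entropy subtracted from the penalty.

Three consequences follow when the observation variance is known. First, suppose that the signal follows the drift under an ergodic measure satisfying Pesin's formula, and that the observation function separates orbits. Then the expected variational gap per unit time vanishes if and only if the data carry information at the full entropy rate of the signal. This part also covers the Lorenz attractor. Second, for a bounded ergodic signal, minimizing the limiting objective over all hyperbolic models of a fixed dimension at least four drives the fitted sum of positive exponents to the mutual information rate between signal and data. Third, for a hyperbolic drift without stable equilibria or cycles and for weak observations, the variational estimator prefers a stable linear drift to the true one at every sufficiently small fixed $\varepsilon$.

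## 1. Introduction

The posterior law of a hidden diffusion is rarely available in closed form. Variational smoothing replaces it by the nearest member, in relative entropy, of a tractable class of path laws. Archambeau et al. (2007) used Gaussian processes for this purpose. Building on Brigo (2000), Sutter, Ganguly and Koeppl (2016) prescribed only the one-time marginals, as Gaussians or mixtures, which allows state-dependent noise. The same idea underlies recent simulation-free methods (Bartosh et al., 2025; Smith et al., 2026). Parameters are estimated by using the variational objective in place of the negative log-likelihood. Sutter et al. left the consistency of this estimator open.

Small signal noise appears to be the most favorable case. Over a fixed horizon, a diffusion with small additive noise and a concentrated initial law is close to a Gaussian process in relative entropy (Sanz-Alonso and Stuart, 2017). Parameter inference, however, relies on long records, and many signals of interest are chaotic. The present article determines what the variational method computes in that situation.

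Let the drift be dissipative and hyperbolic, let the data be ergodic, and let the horizon be much longer than $\log(1/\varepsilon)$. Theorem 4 gives the following limits per unit time:

$$
\begin{aligned}
\text{variational objective}&\;\longrightarrow\;\min\{\text{misfit}+\text{sum of positive exponents}\},\\
\text{negative log-likelihood}&\;\longrightarrow\;\min\{\text{misfit}+\text{sum of positive exponents}-\text{entropy given the data}\}.
\end{aligned}
$$

Both minima run over stationary couplings of deterministic orbits with the data. Holding a diffusion near an unstable orbit costs relative entropy at the rate of the positive exponents. The exact posterior recovers part of this cost by spreading over exponentially many orbits. A law with Gaussian mixture marginals recovers none of it, whatever its drift and for any fixed number of components.

We use this formula to characterize when the variational bound is tight at the true drift (Theorem 12), to identify the instability that a flexible hyperbolic model learns (Theorem 14), and to prove inconsistency in a correctly specified family with small fixed noise and weak observations (Theorem 15).

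Several earlier results are close. Kifer (1990) showed that principal eigenvalues of randomly perturbed hyperbolic systems converge to topological pressures. McGoff, Mukherjee and Nobel (2022) expressed likelihood rates for Gibbs measures on shifts through joinings and conditional entropy. Our formula for the exact likelihood combines these two forms, and the main new result is the formula for the variational objective. Without the Lyapunov penalty, it would be the formula of McGoff and Nobel (2016) for the best fitting orbit. Positive exponents are a known cost of stabilization in control theory (Braslavsky et al., 2007; Da Silva and Kawan, 2016).

On the statistical side, variational estimators are known to be inconsistent in other state space settings (Wang and Titterington, 2004; Frazier et al., 2023). Herz et al. (2026) discuss a different mechanism, attenuation by noisy inputs, that makes fitted maps less chaotic. Lalley (1999) studied when chaotic orbits can be recovered from noisy data. Section 6.2 uses the rate–distortion view of variational inference (Alemi et al., 2018) and the principle that good source codes reproduce the optimal test channel (Weissman and Ordentlich, 2005).

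The article is organized as follows. Section 2 introduces the model, with the Lorenz system as a running example. Section 3 states the limit theorem. Its upper and lower bounds are derived in Sections 4 and 5. Section 6 treats parameter inference, and Section 7 concludes. The longer proofs are given in the appendices.

*Notation.* We write $D(\cdot\|\cdot)$ for relative entropy, $H$ for Shannon or differential entropy, and $I(\cdot\,;\cdot)$ for mutual information. The identity matrix is $\mathrm{Id}$, and symmetric matrices are ordered as quadratic forms. For a sequence $y$, put $y_{[L]}=(y_0,\dots,y_{L-1})$. Sums over $j<T$ start at $j=0$. For a partition $\xi$, the atom containing $x$ is $\xi(x)$. Constants $c,C>0$ may change from line to line and never depend on $\varepsilon$ or $T$.

## 2. Model setup

Let $0<\varepsilon\le 1/2$ and let $T$ be a positive integer. The signal in $\mathbb R^n$ and the observations in $\mathbb R^d$ are modeled by

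$$
dX_t=f(X_t)\,dt+\sqrt\varepsilon\,\sigma(X_t)\,dW_t,\qquad X_0\sim p_0,\quad 0\le t\le T,\tag{1}
$$

$$
Y_j=h(X_j)+\rho_j,\qquad j=0,\dots,T-1.\tag{2}
$$

Here $p_0$ is a fixed nondegenerate Gaussian law. The $\rho_j$ are independent $\mathcal N(0,R\,\mathrm{Id})$ variables, independent of $X$, with $R>0$ fixed. We denote the law of (1) on path space by $\Pi$, and put $a=\sigma\sigma^\top$. The following is assumed throughout.

**Assumption 1.**

1. The maps $f$ and $\sigma$ are smooth, with bounded derivatives of every positive order. Moreover, $\sigma$ is bounded and $a\ge c\,\mathrm{Id}$.
2. The drift is dissipative: $x\cdot f(x)\le C-c|x|^2$.
3. The function $h$ is bounded and Lipschitz.

Let $\varphi_t$ be the flow of $f$ and let $\varphi=\varphi_1$. Dissipativity gives $\vartheta\in(0,1)$ and $r_0>0$ such that

$$
|\varphi(x)|+1-r_0\le\vartheta\,(|x|-r_0)\qquad\text{for all }x.\tag{3}
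$$

Let $B=\{|x|\le r_0+1\}$. A $\delta$-pseudo-orbit is a sequence with $|x_{j+1}-\varphi(x_j)|\le\delta$. The *chain recurrent set* $\Omega$ consists of the points that lie on a periodic $\delta$-pseudo-orbit for every $\delta>0$. It is compact and invariant, and it carries every $\varphi$-invariant probability measure. By (3), it lies in $\{|x|\le r_0\}$.

For a $\varphi$-invariant probability measure $\mu$ with Lyapunov exponents $\chi_1(x),\dots,\chi_n(x)$, put

$$
\Lambda(\mu)=\int\sum_{i=1}^n\max(\chi_i,0)\,d\mu .
$$

Let $\mathrm{ks}(\mu)$ be the Kolmogorov–Sinai entropy of $(\varphi,\mu)$. Ruelle's (1978) inequality states that $\mathrm{ks}(\mu)\le\Lambda(\mu)$. Equality is called *Pesin's formula*. It holds for Sinai–Ruelle–Bowen (SRB) measures (Ledrappier and Strelcyn, 1982).

**Definition 2.** A *dominated splitting* is a continuous $D\varphi$-invariant splitting $\mathbb R^n=E_x\oplus F_x$ over $\Omega$ such that

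$$
\|D\varphi_j|_{E_x}\|\,\|(D\varphi_j|_{F_x})^{-1}\|\le Ce^{-cj}\qquad(j\ge0).
$$

The dimensions need only be locally constant, and the condition is void where one of the two spaces is trivial. We put $J(x)=\log|\det(D\varphi|_{F_x})|$, with $J=0$ where $F_x=\{0\}$, and extend $J$ to a bounded continuous function on $\mathbb R^n$.

The drift is *hyperbolic* if $\Omega$ is the union of finitely many hyperbolic equilibria and a compact set without equilibria that has a continuous invariant splitting $E^s\oplus\mathbb Rf\oplus E^u$, with $E^s$ uniformly contracted and $E^u$ uniformly expanded.

Hyperbolicity is the usual Axiom A and no-cycle condition. For a hyperbolic drift, $F=E^u$ defines a dominated splitting, and $\Lambda(\mu)=\int J\,d\mu$ for every invariant $\mu$.

### 2.1 Example: Lorenz system

Consider the Lorenz equations with the classical parameters. After a translation, the linear part is dissipative and the quadratic part is orthogonal to $x$. Cutting off the quadratic part outside a large ball gives a drift satisfying Assumption 1.

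The system has a singular-hyperbolic attractor (Tucker, 2002), with a dominated splitting $E^s\oplus E^{cu}$. Its SRB measure $\mu$ is mixing (Luzzatto et al., 2005), and it satisfies

$$
\mathrm{ks}(\mu)=\Lambda(\mu)=\int\log|\det(D\varphi|_{E^{cu}})|\,d\mu>0
$$

(Araújo et al., 2009). The attractor has a trapping neighborhood, so it is open and closed in $\Omega$. Taking $F=E^{cu}$ on the attractor and $F=\{0\}$ elsewhere therefore gives a dominated splitting with $\int J\,d\mu=\Lambda(\mu)$. This drift is not hyperbolic.

## 3. Variational approximation: Long-time limit

Let $\mathcal Y=(\mathbb R^d)^{\mathbb Z}$, with left shift $\tau$, and put

$$
\ell(x,y)=\frac{|y_0-h(x)|^2}{2R}+\frac d2\log(2\pi R).
$$

Let $\mathcal L(y)$ be the negative log-likelihood of $y_{[T]}$, and let $\Pi^y$ be the posterior path law. The *apparent information* of a path law $Q$ (Mitter and Newton, 2003), also known as the negative evidence lower bound, is

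$$
\mathcal F(Q,y)=D(Q\|\Pi)+\sum_{j<T}\mathbb E_Q\,\ell(X_j,\tau^jy)=\mathcal L(y)+D(Q\|\Pi^y).\tag{4}
$$

**Problem 3.** Fix $k\ge1$. Let $\mathcal Q_k$ be the class of path laws whose marginal at each integer time is a mixture of at most $k$ Gaussians. Find $\mathcal F_k(y)=\inf_{Q\in\mathcal Q_k}\mathcal F(Q,y)$.

The initial marginal is free, the weights may vary in time, and $Q$ need not be Markov. The *variational gap* is $\mathcal F_k-\mathcal L$. Unless stated otherwise, limits are taken along an arbitrary sequence of pairs $(\varepsilon,T)$ with

$$
\varepsilon\to0,\qquad T/\log(1/\varepsilon)\to\infty.\tag{5}
$$

Let $\nu$ be a shift-invariant law on $\mathcal Y$. A *joining* is a probability measure $\lambda$ on $\mathbb R^n\times\mathcal Y$ that is invariant under $\varphi\times\tau$ and has second marginal $\nu$. We denote the set of joinings by $\mathcal J(\nu)$, and write $\Lambda(\lambda)$ for $\Lambda$ of the first marginal.

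For a finite partition $\xi$ of $\mathbb R^n$, let $\xi^L=\bigvee_{i<L}\varphi^{-i}\xi$. The entropy of the orbit given the whole data sequence is defined by

$$
\mathrm{ks}(\lambda,\xi\mid Y)=\lim_{L\to\infty}\frac1LH_\lambda(\xi^L\mid y),\qquad \mathrm{ks}(\lambda\mid Y)=\sup_\xi\,\mathrm{ks}(\lambda,\xi\mid Y).
$$

Finally, put

$$
V=\inf_{\lambda\in\mathcal J(\nu)}\Big\{\int\ell\,d\lambda+\Lambda(\lambda)\Big\},\tag{6}
$$

$$
V_{\rm ex}=\inf_{\lambda\in\mathcal J(\nu)}\Big\{\int\ell\,d\lambda+\Lambda(\lambda)-\mathrm{ks}(\lambda\mid Y)\Big\}.\tag{7}
$$

**Theorem 4.** *Let $\nu$ be ergodic with $\int|y_0|^2d\nu<\infty$. The following holds for $\nu$-almost every $y$, every fixed $k$, and every sequence (5).*

*(a) For every drift satisfying Assumption 1,*
$$\limsup\mathcal F_k(y)/T\le V,\qquad \limsup\mathcal L(y)/T\le V_{\rm ex}.$$
*The same bounds hold for the expectations under $\nu$.*

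*(b) If the drift is hyperbolic, then*
$$\mathcal F_k(y)/T\to V,\qquad \mathcal L(y)/T\to V_{\rm ex},$$
*and both infima are attained. If $Q\in\mathcal Q_k$ is optimal up to $o(T)$, then every limit point of $T^{-1}\sum_{j<T}\mathrm{Law}_Q(X_j)\otimes\delta_{\tau^jy}$ minimizes (6).*

**Remark 5.** Suppose that the drift is hyperbolic.

1. The limit $V$ depends neither on $k$ nor on $\sigma$. It is achieved by SDEs with the diffusion coefficient of (1) and Gaussian marginals at all times. It is therefore also the limit for every class between these SDEs and $\mathcal Q_k$. If the variational drift is restricted further, as in the explicit ansatz of Sutter et al. (2016), then $V$ remains a lower bound.
2. If $\lambda_1$ minimizes (6) and $\lambda_2$ minimizes (7), then the limiting gap satisfies
$$\mathrm{ks}(\lambda_1\mid Y)\le V-V_{\rm ex}\le\mathrm{ks}(\lambda_2\mid Y).$$
3. Taking $h=0$ gives $\inf_{\mathcal Q_k}D(Q\|\Pi)/T\to\Lambda_{\min}:=\min_\mu\Lambda(\mu)$. Thus the best approximation of the prior follows the least unstable invariant measures. We have $\Lambda_{\min}>0$ exactly when $E^u$ is nowhere trivial, that is, when there is no attracting equilibrium or cycle.

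## 4. Following an orbit with Gaussian marginals

The upper bounds come from a diffusion that stays near a given orbit.

**Proposition 6.** *For every integer $L\ge1$ there are a continuous function $g_L:\Omega\to[0,\infty)$ and a constant $C_L$ with the following property. For all $\varepsilon$ and $T$ there is a measurable family $(Q_x)_{x\in\Omega}$ of laws of SDEs, with diffusion coefficient $\sqrt\varepsilon\sigma$ and Gaussian marginals, such that $\mathbb E_{Q_x}|X_t-\varphi_tx|^2\le C_L\varepsilon$ and*

$$
D(Q_x\|\Pi)\le\frac1L\sum_{j<T}g_L(\varphi_jx)+C_L\big(\log(1/\varepsilon)+T\sqrt\varepsilon\big).\tag{8}
$$

*Moreover, for every invariant $\mu$,*

$$
\limsup_{L\to\infty}\frac1L\int g_L\,d\mu\le\Lambda(\mu).\tag{9}
$$

The proof is given in Appendix A.

*Proof of Theorem 4(a).* Since $|\ell(z,y)-\ell(x,y)|\le C(1+|y_0|)|z-x|$, Proposition 6 gives

$$
\mathcal F(Q_x,y)\le\sum_{j<T}\Big[\frac{g_L(\varphi_jx)}L+\ell(\varphi_jx,\tau^jy)\Big]+C_L\Big(\log\frac1\varepsilon+\sqrt\varepsilon\sum_{j<T}(1+|y_j|)\Big).\tag{10}
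$$

Fix a joining $\lambda=\lambda_y(dx)\nu(dy)$ with first marginal $\mu$. Invariance implies $\varphi_*\lambda_y=\lambda_{\tau y}$ almost surely. After integration against $\lambda_y$, the sums in (10) are therefore Birkhoff sums over $\tau$. Hence, almost surely,

$$
\limsup\frac1T\int\mathcal F(Q_x,y)\,\lambda_y(dx)\le\frac1L\int g_L\,d\mu+\int\ell\,d\lambda.
$$

Each $Q_x$ belongs to $\mathcal Q_1$. The first bound follows from (9) and a countable minimizing sequence of joinings.

For the second bound, use the mixture $\bar Q=\int Q_x\,\lambda_y(dx)$. The chain rule gives

$$
\mathcal L(y)\le\mathcal F(\bar Q,y)=\int\mathcal F(Q_x,y)\,\lambda_y(dx)-I(x;X),
$$

where $(x,X)$ has law $\lambda_y(dx)Q_x(dX)$. Let $\xi$ be a finite partition with $\mu$-null boundary. Then

$$
I(x;X)\ge H_{\lambda_y}(\xi^T)-\sum_{j<T}H\big(\xi(\varphi_jx)\mid\xi(X_j)\big).
$$

By Kingman's subadditive ergodic theorem, the first term divided by $T$ tends almost surely to $\mathrm{ks}(\lambda,\xi\mid Y)$.

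Consider the average over $j<T$ of the probability that $\xi(X_j)\ne\xi(\varphi_jx)$. By Chebyshev's inequality and Birkhoff's theorem, its limit superior is at most $\mu(\operatorname{dist}(\cdot,\partial\xi)\le s)$ for each rational $s>0$. It therefore tends to zero, and Fano's inequality shows that the sum above is $o(T)$. Now let $\xi$ run through a refining sequence of such partitions that generates the Borel sets. Along this sequence $\mathrm{ks}(\lambda,\xi\mid Y)\to\mathrm{ks}(\lambda\mid Y)$, which proves the second bound.

The exceptional null sets do not depend on the sequence (5). Finally, (10) with $L=1$ bounds $\mathcal L/T\le\mathcal F_k/T$ by the uniformly integrable variables $CT^{-1}\sum_{j<T}(1+|y_j|^2)$. The bounds for the expectations follow from Fatou's lemma. ∎

## 5. Lower bounds on the relative entropy

We first record that a law with relative entropy of order $T$ nearly follows the flow.

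**Lemma 7.** *The unit-time transition density of (1) satisfies*

$$
p_\varepsilon(x,z)\le C\varepsilon^{-n/2}\exp\big(-c|z-\varphi(x)|^2/\varepsilon\big).\tag{11}
$$

*We can write $X_{j+1}=\Phi_j(X_j)$, where the $\Phi_j$ are i.i.d. smooth random maps, independent of $X_0$, such that for all $p,\delta>0$*

$$
\mathbb P\big(\|\Phi_j-\varphi\|_{C^1(B)}>\delta\big)\le C_{p,\delta}\,\varepsilon^p.\tag{12}
$$

*If $K=D(Q\|\Pi)$, then*

$$
\begin{aligned}
\mathbb E_Q\sum_{j<T}|X_{j+1}-\varphi(X_j)|^2&\le C\varepsilon(K+T),\\
\mathbb E_Q\,\#\{j<T:X_j\notin B\}&\le C\sqrt{K+1}+C\varepsilon(K+T).
\end{aligned}\tag{13}
$$

The next statement is a perturbed form of the volume lemma of Bowen and Ruelle (1975). That domination suffices for such estimates is known in the deterministic case (Catsigeras et al., 2015).

**Lemma 8.** *Fix a dominated splitting and $\gamma>0$. For every sufficiently small $\delta>0$ there is a constant $C$ with the following property. Let $z_0,\dots,z_{N-1}\in\Omega$, and let $\psi_j$ be $C^1$ maps with $\|\psi_j-\varphi\|_{C^1(B)}\le\delta$. Writing $x_{j+1}=\psi_j(x_j)$, we have*

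$$
\mathrm{Leb}\{x_0:\ |x_j-z_j|\le\delta\text{ for all }j<N\}\le C\exp\Big(\gamma N-\sum_{j<N}J(z_j)\Big).
$$

Together these lemmas yield an inequality for arbitrary path laws.

**Proposition 9.** *Fix a dominated splitting and $\gamma>0$. Let $\xi$ be a finite partition whose atoms meeting $B$ have sufficiently small diameter. Then, uniformly over all $Q$ with $K=D(Q\|\Pi)<\infty$,*

$$
K\ge\mathbb E_Q\sum_{j<T}J(X_j)-H_Q\big(\xi(X_0),\dots,\xi(X_{T-1})\big)-2\gamma T-o(1)(K+T).\tag{14}
$$

These three results are proved in Appendix B. It remains to estimate the entropy in (14). This is the only step of the lower bound that uses the form of the marginals. We allow random data for later use.

**Proposition 10.** *Along (5), let $Y$ be random elements of $\mathcal Y$, possibly deterministic, with $T^{-1}\sum_{j<T}\mathrm{Law}(\tau^jY)\to\nu$ weakly. Given $Y=y$, let $X$ have law $Q_y$, where the kernel takes countably many values. Suppose that $\bar K=\mathbb E\,D(Q_Y\|\Pi)=O(T)$. Then the measures*

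$$
\lambda_T=\frac1T\sum_{j<T}\mathrm{Law}(X_j,\tau^jY)
$$

*are tight, and their limit points belong to $\mathcal J(\nu)$. If $\lambda_T\to\lambda$, then for every dominated splitting:*

*(a) $\liminf\bar K/T\ge\int J\,d\lambda-\mathrm{ks}(\lambda\mid Y)$;*

*(b) $\liminf\bar K/T\ge\int J\,d\lambda$, provided that all $Q_y$ belong to $\mathcal Q_k$ for a fixed $k$.*

*Proof.* Tightness follows from the second bound in (13), and invariance of the limit points follows from the first. Suppose that $\lambda_T\to\lambda$. Fix $L$, and let $\iota$ be an independent uniform index in $\{0,\dots,T-L\}$. Since $\varphi$ is Lipschitz, (13) also gives

$$
(X_\iota,\dots,X_{\iota+L-1},\tau^\iota Y)\ \Rightarrow\ (x,\dots,\varphi_{L-1}x,y),\qquad(x,y)\sim\lambda.\tag{15}
$$

Choose $\xi$ as in Proposition 9, with a boundary that is null for the first marginal of $\lambda$. Put $w=(\xi(X_\iota),\dots,\xi(X_{\iota+L-1}))$. Cut the time interval into blocks of length $L$ and average over the $L$ offsets. This gives

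$$
H\big(\xi(X_0),\dots,\xi(X_{T-1})\mid Y\big)\le\frac TL\,H(w\mid\iota,Y)+2L\log\#\xi.
$$

Averaging (14) over $Y$, we obtain

$$
\liminf\frac{\bar K}T\ge\int J\,d\lambda-2\gamma-\frac1L\limsup H(w\mid\iota,Y).\tag{16}
$$

(a) Let $\eta$ be a finite partition of $\mathcal Y$ with $\nu$-null boundary. By (15),
$$H(w\mid\iota,Y)\le H\big(w\mid\eta(\tau^\iota Y)\big)\to H_\lambda(\xi^L\mid\eta).$$
Refining $\eta$ gives $\limsup H(w\mid\iota,Y)\le H_\lambda(\xi^L\mid y)$. Let $L\to\infty$ and then $\gamma\to0$ in (16).

(b) Introduce a component label with at most $k$ values, such that $X_\iota$ is Gaussian given $\iota$, $Y$ and the label. Let $\bar m$ be its conditional mean, and let $s^2$ be the largest eigenvalue of its conditional covariance.

Project onto a corresponding eigenvector. The conditional probability that $X_\iota\notin B$ is then at least $\mathbb P(s|G|>r_0+1)$, where $G$ is standard normal. Since $\mathbb P(X_\iota\notin B)\to0$, it follows that $s\to0$ in probability.

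Hence $X_{\iota+i}-\varphi_i(\bar m)\to0$ in probability for each $i<L$. The limit in (15) gives no mass to the boundary of $\xi$. Thus $w=(\xi(\varphi_i\bar m))_{i<L}$ with probability tending to one. Given $(\iota,Y)$, the latter word takes at most $k$ values. Fano's inequality now yields

$$
\limsup H(w\mid\iota,Y)\le\log k.
$$

This bound does not depend on $L$. Let $L\to\infty$ and then $\gamma\to0$ in (16). ∎

*Proof of Theorem 4(b).* Take $y$ such that part (a) holds and $T^{-1}\sum_{j<T}\delta_{\tau^jy}\to\nu$. Let $Q\in\mathcal Q_k$ be optimal up to $o(T)$. Since $\ell$ is bounded below, part (a) gives $D(Q\|\Pi)=O(T)$.

Apply Proposition 10 with $Y=y$ and $F=E^u$. Every subsequence has a further subsequence along which $\lambda_T\to\lambda$. Since $\ell$ is also continuous, along it we have

$$
V\ge\liminf\frac{\mathcal F(Q,y)}T\ge\Lambda(\lambda)+\int\ell\,d\lambda\ge V.
$$

This proves the convergence and shows that $\lambda$ is a minimizer. The same argument with $Q=\Pi^y$ and Proposition 10(a) gives the assertions about $\mathcal L$. ∎

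## 6. Parameter inference

Let the model depend on a parameter $\kappa$, with $p_0$ and $R$ fixed. A *variational estimator* is any $\hat\kappa$ that minimizes $\mathcal F_k^\kappa(y)$ up to $o(T)$. This is the joint minimization over $Q$ and $\kappa$ at which the EM-type algorithm of Sutter et al. (2016) aims.

**Corollary 11.** *Let $\kappa$ range over a compact metric space. Suppose that $(f_\kappa,\sigma_\kappa,h_\kappa)$ satisfies Assumption 1 with uniform constants, that $(f_\kappa,h_\kappa)$ is continuous in $\kappa$ locally uniformly in $x$, and that every $f_\kappa$ is hyperbolic. For $\nu$ as in Theorem 4, almost surely every limit point of $\hat\kappa$ along (5) minimizes $\kappa\mapsto V(\kappa)$.*

*Proof.* Theorem 4(a), applied to a countable minimizing sequence, gives $\limsup\mathcal F_k^{\hat\kappa}/T\le\inf V$. Suppose that $\hat\kappa\to\kappa$ along a subsequence.

Lemma 7 holds with uniform constants, and $\varphi^{\hat\kappa}\to\varphi^\kappa$ in $C^1(B)$. For the model $\hat\kappa$, (12) therefore eventually holds with $\varphi=\varphi^\kappa$. Likewise, $X_{\iota+1}-\varphi^\kappa(X_\iota)\to0$ in probability under laws of relative entropy $O(T)$. Besides these two facts, Propositions 9 and 10 use only the bound $p_\varepsilon\le C\varepsilon^{-n/2}$ and the second line of (13). They thus apply with the splitting of $f_\kappa$. Since $\ell_{\hat\kappa}\to\ell_\kappa$ locally uniformly, we obtain $\liminf\mathcal F_k^{\hat\kappa}/T\ge V(\kappa)$. ∎

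In Sections 6.1 and 6.2 the data are $Y_j=Z_j+\rho_j$, where $Z$ is a bounded stationary ergodic sequence, independent of the noise in (2). We denote the law of $Y$ by $\nu$, and put

$$
H_0=\frac d2\log(2\pi eR),\qquad \bar H=\lim_{T\to\infty}\frac{H(Y_{[T]})}T,\qquad \mathcal I=\bar H-H_0.
$$

Thus $\mathcal I$ is the mutual information rate between $Z$ and $Y$. It obeys the capacity bound

$$
0\le\mathcal I\le\frac d2\log\Big(1+\frac{\operatorname{tr}\operatorname{Cov}Z_0}{dR}\Big).\tag{17}
$$

We write $\mathrm{ks}(Z)\in[0,\infty]$ for the Kolmogorov–Sinai entropy of the sequence $Z$. For every model, Gibbs' inequality gives

$$
\mathbb E\mathcal F_k\ge\mathbb E\mathcal L\ge H(Y_{[T]})\ge T\bar H.\tag{18}
$$

### 6.1 The gap at the true drift

**Theorem 12.** *Let $Z_j=h(\varphi_jx)$ with $x\sim\mu$, where $\mu$ is ergodic and satisfies Pesin's formula. Fix $k$ and take limits along (5).*

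*(a) Without any hyperbolicity assumption, $\mathbb E\mathcal L/T\to\bar H$ and*
$$\limsup\mathbb E(\mathcal F_k-\mathcal L)/T\le\mathrm{ks}(\mu)-\mathcal I.$$

*(b) Suppose also that $x\mapsto(h(\varphi_jx))_{j\in\mathbb Z}$ is injective on $\Omega$, and that some dominated splitting satisfies $\int J\,d\mu=\Lambda(\mu)$. If $\mathrm{ks}(\mu)>\mathcal I$, then $\liminf\mathbb E(\mathcal F_k-\mathcal L)/T>0$. Hence the expected gap per unit time vanishes if and only if $\mathrm{ks}(\mu)=\mathcal I$.*

The proof is given in Appendix C. The splitting required in (b) exists for every hyperbolic drift.

Part (a) also provides a guarantee. Consider any model whose expected variational objective is at most that of the true drift. The relative entropy of the data law with respect to the observation law of this model equals its value of $\mathbb E\mathcal L-H(Y_{[T]})$. By (18), this is at most $T(\mathrm{ks}(\mu)-\mathcal I+o(1))$.

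### 6.2 Flexible models

We now minimize the limit $V=V(f,h)$ over both the drift and the observation function. The following decomposition refines Shannon's lower bound on the rate–distortion function. It does not require ergodicity of $Z$.

**Lemma 13.** *Let $\lambda\in\mathcal J(\nu)$ and $(x,y)\sim\lambda$. Put $Z'_j=h(\varphi_jx)$, $s=\mathbb E|y_0-Z_0'|^2/(dR)$ and $\Delta=\int\ell\,d\lambda+\Lambda(\lambda)-\bar H$. Then*

$$
\Delta=\big[\Lambda(\lambda)-\mathrm{ks}(Z')\big]+\Big[\mathrm{ks}(Z')+\frac d2\log s-\mathcal I\Big]+\frac d2\big[s-1-\log s\big],\tag{19}
$$

*and each bracket is nonnegative. Moreover, with $\rho$ independent of $Z'$, for every $L$,*

$$
D\big(\mathrm{Law}(Y_{[L]})\,\big\|\,\mathrm{Law}(Z'_{[L]}+\rho_{[L]})\big)\le L\Delta.\tag{20}
$$

**Theorem 14.** *Fix $n\ge4$. Let $\mathcal M$ be the class of pairs $(f,h)$ on $\mathbb R^n$ that satisfy Assumption 1 and have hyperbolic drift.*

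*(a) We have $\inf_{\mathcal M}V=\bar H$.*

*(b) Let $(f_i,h_i)\in\mathcal M$ satisfy $V(f_i,h_i)\to\bar H$, and let $\lambda_i$ minimize (6) for the $i$-th model. Then the fitted signal $Z'$ converges to $Z$ in finite-dimensional distributions, and*
$$\Lambda(\lambda_i)\to\mathcal I.$$

*(c) If $\mathrm{ks}(Z)>\mathcal I$, then the infimum in (a) is not attained.*

Both results are proved in Appendix D.

A flexible model thus recovers the finite-dimensional laws of the signal. The instability of the orbits followed by its smoother, however, converges to the information rate of the measurements, which is capped by (17) however chaotic the signal is. In case (c), Theorem 4 shows that every hyperbolic model, including one that generated $Z$, is almost surely beaten by another by a margin proportional to $T$.

### 6.3 Inconsistency at fixed noise

We finally let the data come from (1)–(2) itself, with $\varepsilon$ fixed and $T\to\infty$.

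**Theorem 15.** *Let $f$ be hyperbolic with $\Lambda_{\min}>0$. Let the competing model have drift $f_*(x)=x_*-x$ and the same $\varepsilon$, $\sigma$ and $h$, and denote its objective by $\mathcal F_k^*$. Suppose that*

$$
\Gamma:=\Lambda_{\min}-\frac d2\big(1-e^{-2\Lambda_{\min}/d}\big)-\frac{\sup_\Omega|h-h(x_*)|^2}{2R}>0,
$$

*which holds for all sufficiently large $R$. For every $k$ there is $\varepsilon_0>0$ such that, for each $\varepsilon<\varepsilon_0$ and data generated by (1)–(2),*

$$
\liminf_{T\to\infty}\frac{\mathcal F_k(Y)-\mathcal F_k^*(Y)}T\ge\frac\Gamma2\qquad\text{almost surely}.
$$

*In particular, the variational estimator over $\{f,f_*\}$ eventually selects $f_*$.*

*Proof.* For fixed $\varepsilon$, ellipticity and dissipativity make the sampled signal positive Harris recurrent. Put $Y_j=0$ for $j<0$. Almost surely, the empirical measures of $\tau^jY$ converge to the stationary observation law $\nu_\varepsilon$, and the averages of $\ell(x_*,\tau^jY)$ and $|Y_j|$ converge to their means under $\nu_\varepsilon$.

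If the assertion fails, there are $\varepsilon_i\to0$ and realizations $y^i$ with these convergence properties for which the limit inferior is below $\Gamma/2$. Along a subsequence, $\nu_{\varepsilon_i}$ converges to the law $\nu$ of $Z+\rho$, with $Z$ stationary. Limit points of the stationary laws of (1) are $\varphi$-invariant, by Proposition 10 with $Q=\Pi$. Hence $Z_0\in h(\Omega)$.

Choose $T_i$ so large that (5) holds and that the empirical quantities above are within $1/i$ of their limits. We may also require $(\mathcal F_k-\mathcal F_k^*)/T_i<\Gamma/2$. Applying (9) and (10) to $f_*$ at its equilibrium gives

$$
\limsup\mathcal F_k^*/T_i\le H_0+\sup_\Omega|h-h(x_*)|^2/(2R).
$$

Along a further subsequence, Proposition 10(b) gives $\lambda\in\mathcal J(\nu)$ with

$$
\liminf\mathcal F_k/T_i\ge\Lambda(\lambda)+\int\ell\,d\lambda=H_0+\Lambda(\lambda)-\frac d2(1-s).
$$

The first two brackets of (19) imply $s\ge e^{-2\Lambda(\lambda)/d}$. The function $t\mapsto t-\frac d2(1-e^{-2t/d})$ is increasing on $[0,\infty)$, and $\Lambda(\lambda)\ge\Lambda_{\min}$. Hence $\liminf(\mathcal F_k-\mathcal F_k^*)/T_i\ge\Gamma$, a contradiction. ∎

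If $h(x_*)\notin h(\Omega)$, the two models have different stationary observation laws for small $\varepsilon$. The failure is then not caused by a lack of identifiability. Appendix D indicates a drift with $\Lambda_{\min}>0$.

### 6.4 Example: Lorenz system

In the setting of Section 2.1, let $h(x)=x$ on $B$ and let the signal be distributed according to the SRB measure $\mu$. Both parts of Theorem 12 apply. For every fixed $k$ and every admissible $\sigma$, the expected gap per unit time is asymptotically at most $\Lambda(\mu)-\mathcal I$. By (17), it stays bounded away from zero whenever

$$
\frac32\log\Big(1+\frac{\operatorname{tr}\operatorname{Cov}_\mu(x)}{3R}\Big)<\Lambda(\mu).
$$

## 7. Conclusion

For hyperbolic drifts with small noise and long ergodic records, variational smoothing with a fixed number of Gaussian components solves a least squares problem with a Lyapunov exponent penalty. The exact likelihood offsets this penalty by the entropy of the orbits that remain compatible with the data. The absence of this term accounts for the variational gap and for the effects on inference found in Section 6.

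Several questions remain open. The exact formula is proved only under hyperbolicity; for the Lorenz system we obtain bounds and the criterion for a vanishing gap. The number of components is fixed, and in Theorem 14 the limit (5) is taken before the model is optimized. All results concern global minimizers, so they do not address the convergence of the EM-type iteration. It would also be of interest to find a computable correction that restores the entropy term in (7).

## Appendix A. Proof of Proposition 6

**Step 1: A linear control problem.** For $x\in\Omega$, put $m_t=\varphi_tx$, $A_t=Df(m_t)$, $a_t=a(m_t)$ and $M_{s,t}=D\varphi_{t-s}(m_s)$. Define

$$
G_t=\int_t^LM_{s,L}\,a_s\,M_{s,L}^\top\,ds,\qquad G=G_0,\qquad M=M_{0,L}.
$$

Restricting the integral to $[L-1,L]$ and to $[0,1]$ gives $G\ge c_1\mathrm{Id}$ and $G\ge c_1MM^\top$, with $c_1\in(0,1]$ independent of $x$ and $L$. Put $\beta=2/c_1$.

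For the linear equation $d\zeta=A_t\zeta\,dt+\sigma(m_t)\,dW$, a Gaussian integration gives

$$
\mathbb E\big[e^{-\beta|\zeta_L|^2/2}\mid\zeta_t=\zeta\big]=\det(\mathrm{Id}+\beta G_t)^{-1/2}e^{-\zeta^\top P_t\zeta/2},\qquad P_t=\beta M_{t,L}^\top(\mathrm{Id}+\beta G_t)^{-1}M_{t,L}.
$$

The Doob transform by this function has drift $(A_t-a_tP_t)\zeta$. Start it from $\mathcal N(0,S_0)$ with $S_0\le\mathrm{Id}$, and let $S_t$ be its covariance.

Its density with respect to the untransformed law with the same initial distribution is $e^{-\beta|\zeta_L|^2/2}$ divided by the displayed function at time $0$. Also, $P_0\le M^\top G^{-1}M\le\mathrm{Id}/c_1$. Its relative entropy therefore satisfies

$$
\frac12\int_0^L\operatorname{tr}(P_ta_tP_tS_t)\,dt\le g_L(x):=\frac12\log\det(\mathrm{Id}+\beta G)+\frac n{2c_1}.\tag{21}
$$

The terminal covariance is

$$
S_L=(\mathrm{Id}+\beta G)^{-1}MS_0M^\top(\mathrm{Id}+\beta G)^{-1}+G(\mathrm{Id}+\beta G)^{-1}.
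$$

The first term is at most $\mathrm{Id}/(4\beta c_1)=\mathrm{Id}/8$. The second lies between $(c_1/3)\mathrm{Id}$ and $\mathrm{Id}/2$. Hence $(c_1/3)\mathrm{Id}\le S_L\le\mathrm{Id}$.

We can thus start with covariance $\mathrm{Id}$ and repeat the construction on consecutive blocks of length $L$. The matrices $P_t$, $S_t$ and $S_t^{-1}$ are then bounded by a constant $C_L$.

Start the first block at time $-r$, with $r\in\{0,\dots,L-1\}$. As $r$ varies, every integer in $(-L,T)$ starts a block exactly once. By (21), some $r$ therefore satisfies

$$
\frac12\int_0^T\operatorname{tr}(P_ta_tP_tS_t)\,dt\le\frac1L\sum_{-L<j<T}g_L(\varphi_jx).\tag{22}
$$

We take the smallest such $r$, which is a measurable choice.

**Step 2: Gaussian marginals.** Following the prescribed-marginal construction of Sutter et al. (2016), define

$$
u(z,t)=f(m_t)+(A_t-a_tP_t)(z-m_t)+\frac\varepsilon2\operatorname{div}a(z)-\frac12\big(a(z)-a_t\big)S_t^{-1}(z-m_t).
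$$

Let $q_t$ be the density of $\mathcal N(m_t,\varepsilon S_t)$. Its probability flux is

$$
uq_t-\frac\varepsilon2\operatorname{div}(aq_t)=\Big[f(m_t)+\Big(A_t-a_tP_t+\frac12a_tS_t^{-1}\Big)(z-m_t)\Big]q_t.
$$

This is also the flux of the linear diffusion $m_t+\sqrt\varepsilon\zeta_t$, whose marginals are $q_t$. Hence $q_t$ solves the forward equation of

$$
dX_t=u(X_t,t)\,dt+\sqrt\varepsilon\,\sigma(X_t)\,dW_t,\qquad X_0\sim q_0.
$$

The drift $u$ is locally Lipschitz with linear growth, so this SDE has a unique law $Q_x$. The superposition principle (Trevisan, 2016) states that a weakly continuous probability solution of the forward equation, against which the coefficients are integrable, is the marginal flow of a solution of the martingale problem. Thus $Q_x$ has marginals $q_t$.

**Step 3: The cost.** By Girsanov's theorem,

$$
D(Q_x\|\Pi)=D(q_0\|p_0)+\frac1{2\varepsilon}\int_0^T\mathbb E_{q_t}\big[(u-f)^\top a^{-1}(u-f)\big]\,dt.
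$$

The first term is at most $\frac n2\log(1/\varepsilon)+C_L$. At $z=m_t+\sqrt\varepsilon\zeta$ we have

$$
|u-f+\sqrt\varepsilon\,a_tP_t\zeta|\le C_L\varepsilon(1+|\zeta|^2),\qquad\|a(z)^{-1}-a_t^{-1}\|\le C\sqrt\varepsilon|\zeta|.
$$

The second term is therefore at most the left side of (22) plus $C_LT\sqrt\varepsilon$. This proves (8).

**Step 4: The exponents.** Put $z=\varphi_Lx$ and $N_i(z)=D\varphi_i(\varphi_{-i}z)^\top$. Splitting the integral for $G$ into unit intervals gives $G\le C\sum_{i<L}N_i^\top N_i$.

The matrices $N_i$ form a cocycle over $\varphi^{-1}$. By Oseledets' theorem, for $\mu$-almost every $z$ there is an orthonormal basis $(v_p)$ with $i^{-1}\log|N_iv_p|\to\chi'_p(z)$, where the $\chi_p'$ are the exponents of this cocycle. Hadamard's inequality gives

$$
\det(\mathrm{Id}+\beta G)\le\prod_{p=1}^n\Big(1+C\sum_{i<L}|N_iv_p|^2\Big).
$$

Hence $\limsup_L g_L(\varphi_{-L}z)/L\le\sum_p\max(\chi'_p(z),0)$.

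Under $\mu$, the singular values of $N_i$ and of $D\varphi_i$ have the same law. The right side therefore has integral $\Lambda(\mu)$. Since $g_L/L$ is uniformly bounded, Fatou's lemma and the invariance of $\mu$ give (9). ∎

## Appendix B. Proofs of Lemmas 7 and 8 and Proposition 9

*Proof of Lemma 7.* Given $X_0=x$, the process $(X_t-\varphi_tx)/\sqrt\varepsilon$ starts at zero and solves an SDE whose drift vanishes at zero. Its Lipschitz and ellipticity constants are uniform in $x$ and $\varepsilon$. For such an equation, the density at time one is at most $Ce^{-c|\zeta|^2}$, with constants depending only on these bounds (Delarue and Menozzi, 2010, Theorem 1.1). This is (11).

Next, regard $s=\sqrt\varepsilon$ as an additional constant coordinate of the SDE, with the dependence on $s$ cut off outside $[-1,1]$. An SDE with smooth coefficients and bounded derivatives has a smooth flow, and the suprema of its derivatives over compact sets have moments of all orders (Kunita, 1990, Section 4.6). At $s=0$ the time-one map is $\varphi$. Hence $\|\Phi_j-\varphi\|_{C^1(B)}\le\sqrt\varepsilon\,\Xi_j$, where $\Xi_j$ has all moments and does not depend on $\varepsilon$. Markov's inequality gives (12).

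For (13), we use the entropy inequality $\mathbb E_QU\le K+\log\mathbb E_\Pi e^U$. Put $d_j=|X_{j+1}-\varphi(X_j)|$. By (11), $\mathbb E_\Pi\exp(c\sum_{j<T}d_j^2/\varepsilon)\le C^T$, which gives the first bound. In the same way, $\mathbb E_Q|X_0|^2\le C(K+1)$.

By (3), the variables $e_j=\max(|X_j|-r_0,0)$ satisfy
$$e_{j+1}\le\vartheta e_j+\max(d_j-1,0)\le\vartheta e_j+d_j^2.$$
Thus $\sum_{j<T}e_j\le C(|X_0|+\sum_{j<T}d_j^2)$. Since $X_j\notin B$ means $e_j>1$, the second bound follows. ∎

*Proof of Lemma 8.* We may assume that $\delta\le1$ and that the set is nonempty. Then $|\varphi(z_j)-z_{j+1}|\le C\delta$. For small $\delta$, all the spaces $F_{z_j}$ therefore have the same dimension. If it is zero, the claim is trivial.

Consider the cones $\{v:|v_E|\le\alpha|v_F|\}$. We claim that for each $\alpha>0$ and all sufficiently small $\delta$, the following holds. If $v_0\in F_{z_0}\setminus\{0\}$ and $v_{j+1}=D_jv_j$, where $\|D_j-D\varphi(z_j)\|\le C\delta$, then every $v_j$ is nonzero and lies in the $\alpha$-cone at $z_j$.

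Indeed, domination gives $N_1$ such that $D\varphi_{N_1}$ maps each $\alpha'$-cone into the $\alpha'/2$-cone. Choose $\alpha'$ so that $D\varphi_i$ maps the $\alpha'$-cone into the $\alpha/2$-cone for all $i\le N_1$. By uniform continuity, for small $\delta$ these inclusions persist, without the factors $1/2$, for products of at most $N_1$ consecutive matrices $D_j$. These matrices are also invertible. Induction over blocks of length $N_1$ proves the claim.

Intersect the set in the lemma with an affine plane parallel to $F_{z_0}$. On this slice consider the map $x_0\mapsto\pi x_{N-1}$, where $\pi$ is the orthogonal projection onto $F_{z_{N-1}}$.

Apply the claim to the difference of two trajectories starting in the slice, with $D_j$ the average of $D\psi_j$ over the segment joining them. For small $\alpha$, this shows that the map is injective.

Apply the claim next with $D_j=D\psi_j(x_j)$. The images of $F_{z_0}$ stay in the $\alpha$-cones. For small $\alpha$ and $\delta$, the Jacobian of the map is therefore at least $\frac12\exp\sum_{j<N-1}(J(z_j)-\gamma)$.

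The image lies in a ball of radius $\delta$. The change of variables formula now bounds the volume of each slice. Since $J$ is bounded, Fubini's theorem completes the proof. ∎

*Proof of Proposition 9.* Take $\delta\le1$ as in Lemma 8, so small that $J$ varies by at most $\gamma$ over distances $\delta$ in $B$. Let the atoms meeting $B$ have diameter at most $\delta/2$. Let $U$ be the open $\delta/2$-neighborhood of $\Omega$. To each atom meeting $U$ assign a point of $\Omega$ whose closed $\delta$-ball contains that atom.

**Step 1: Excursions.** By compactness, there is $\delta'\in(0,\delta]$ such that every point of $B$ on a periodic $2\delta'$-pseudo-orbit belongs to $U$. Cover $B$ by $N_0$ sets of diameter at most $\delta'$. If a $\delta'$-pseudo-orbit visits one of these sets twice, the earlier point lies on a periodic $2\delta'$-pseudo-orbit. Hence a $\delta'$-pseudo-orbit in $B$ has at most $N_0$ indices outside $U$.

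**Step 2: Large noise increments.** Lift $Q$ to the underlying probability space by $d\tilde Q=(dQ/d\Pi)(X)\,d\mathbb P$. Then $D(\tilde Q\|\mathbb P)=K$. Call $j<T$ *quiet* if $\|\Phi_j-\varphi\|_{C^1(B)}\le\delta'$, and let $b$ be the number of indices that are not quiet. For each $p$, the entropy inequality and (12) give

$$
p\log(1/\varepsilon)\,\mathbb E_{\tilde Q}b\le K+T\log(1+C_{p+1,\delta'}\,\varepsilon).
$$

Since $p$ is arbitrary, this and (5) imply

$$
\log(1/\varepsilon)\,(1+\mathbb E_{\tilde Q}b)=o(1)(K+T).\tag{23}
$$

Call $j$ *good* if it is quiet and $\xi(X_j)$ meets $U$. In that case let $z_j$ be the point assigned to this atom.

During a stretch of quiet indices, once $X_j$ enters $B$ it stays there by (3), and it forms a $\delta'$-pseudo-orbit. By Step 1, there are at most $(N_0+1)(b+1)$ maximal runs of good indices. The number of indices that are not good is at most

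$$
b+N_0(b+1)+\#\{j<T:X_j\notin B\}.
$$

By (13) and (23), its expectation under $\tilde Q$ is $o(1)(K+T)$.

**Step 3: The probability of an itinerary.** Let $\omega$ record all the atoms $\xi(X_j)$, $j<T$, and which indices are quiet. This record determines the good runs and the points $z_j$. We claim that

$$
\mathbb P(\omega)\le\prod_{\text{good runs }\mathcal R}C\varepsilon^{-n/2}\exp\sum_{j\in\mathcal R}\big(\gamma-J(z_j)\big).\tag{24}
$$

Discard the constraints at indices that are not good. For a run starting at $i\ge1$, condition on $X_0,\Phi_0,\dots,\Phi_{i-2}$. These variables determine $X_{i-1}$ and whether the constraints of all earlier runs hold. By (11), $X_i$ then has a density bounded by $C\varepsilon^{-n/2}$, and it is independent of $\Phi_i,\Phi_{i+1},\dots$. Condition on these maps as well and apply Lemma 8. For a run starting at $0$, use the bounded density $p_0$. Treating the runs from last to first proves (24).

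**Step 4: Conclusion.** By data processing,

$$
K\ge-H_{\tilde Q}(\omega)-\mathbb E_{\tilde Q}\log\mathbb P(\omega).
$$

A binary variable with mean $q$ has entropy at most $q\log(1/\varepsilon)+\varepsilon$. By (23), the quiet indicators therefore contribute $o(1)(K+T)$ to $H_{\tilde Q}(\omega)$. By Step 2, the prefactors in (24) contribute $o(1)(K+T)$ as well.

Replacing $J(z_j)$ by $J(X_j)$ costs at most $\gamma T$. Adding the terms $J(X_j)$ at the indices that are not good costs $o(1)(K+T)$. This gives (14). ∎

## Appendix C. Proof of Theorem 12

(a) Let $\lambda_*$ be the law of $(x,Y)$. It is a joining with $\int\ell\,d\lambda_*=H_0$. For a finite partition $\xi$, data processing gives

$$
H(\xi^T)-H(\xi^T\mid Y_{[T]})\le I(Z_{[T]};Y_{[T]})=T\mathcal I+o(T).
$$

For fixed $L$ and $r$, cutting into blocks gives

$$
H(\xi^T\mid Y_{[T]})\le\frac TL\,H(\xi^L\mid Y_{-r},\dots,Y_r)+O(1).
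$$

Divide by $T$, let $T$, $r$ and $L$ tend to infinity in this order, and take the supremum over $\xi$. We obtain $\mathrm{ks}(\lambda_*\mid Y)\ge\mathrm{ks}(\mu)-\mathcal I$. Pesin's formula now gives

$$
V_{\rm ex}\le H_0+\mathcal I=\bar H,\qquad V\le H_0+\mathrm{ks}(\mu).
$$

Theorem 4(a) and (18) prove (a). In particular, $\mathrm{ks}(\mu)\ge\mathcal I$.

(b) Suppose that $\mathbb E\mathcal F_k/T\to\bar H$ along a subsequence. We must show that $\mathrm{ks}(\mu)\le\mathcal I$.

The functions $\mathcal F(Q,y)-\sum_{j<T}|y_j|^2/(2R)$ are affine in $y_{[T]}$, with slopes bounded uniformly in $Q$. Partitioning $\mathbb R^{dT}$ into small cubes therefore gives a countably valued kernel $Q_y\in\mathcal Q_k$ with $\mathcal F(Q_y,y)\le\mathcal F_k(y)+1$. Given $Y$, draw $X$ from $Q_Y$. Proposition 10 applies, and we may assume that $\lambda_T\to\lambda$.

For a set $A$ of observation times, put

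$$
\Delta_A=\sum_{j\in A}\mathbb E\,\ell(X_j,\tau^jY)-H\big((Y_j)_{j\in A}\mid(X_j)_{j\in A}\big).
$$

This is the relative entropy of the law of $(X_j,Y_j)_{j\in A}$ with respect to the law with the same $X$-marginal under which (2) holds with independent noise. It is therefore nonnegative. It is superadditive over disjoint sets, because conditional entropy is subadditive and does not decrease when conditions are dropped.

Since $\mathbb E\,D(Q_Y\|\Pi)\ge I(X_{[T]};Y_{[T]})$, we have

$$
\Delta_{\{0,\dots,T-1\}}\le\mathbb E\mathcal F(Q_Y,Y)-H(Y_{[T]})=o(T).
$$

For each fixed $L$, the average of $\Delta_A$ over the blocks of length $L$ thus tends to zero. By Pinsker's inequality and (15), under $\lambda$ the variables $y_j-h(\varphi_jx)$ are independent $\mathcal N(0,R\,\mathrm{Id})$, and they are independent of $x$. In particular, $\int\ell\,d\lambda=H_0$.

Gaussian characteristic functions do not vanish. Hence $(h(\varphi_jx))_j$ has the law of $Z$ under $\lambda$. By injectivity, the first marginal of $\lambda$ is $\mu$. Proposition 10(b) now gives

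$$
\bar H\ge\int J\,d\mu+H_0=\mathrm{ks}(\mu)+H_0,
$$

that is, $\mathrm{ks}(\mu)\le\mathcal I$. ∎

## Appendix D. Proofs of Lemma 13 and Theorem 14

*Proof of Lemma 13.* Since $\int\ell\,d\lambda=H_0+\frac d2(s-1)$, equation (19) is an identity. The first bracket is nonnegative by Ruelle's inequality, because $Z'$ is a factor of the orbit. The third is nonnegative because $\log s\le s-1$.

Realize $Y$ as the second coordinate under $\lambda$. Let $\hat Z$ be obtained by applying a finite quantizer to each $Z'_j$, and put $\hat s=\mathbb E|Y_0-\hat Z_0|^2/(dR)$. We have $H(Y_{[T]})\le H(\hat Z_{[T]})+H(Y_{[T]}\mid\hat Z_{[T]})$. Subadditivity and stationarity then give, for every $L$,

$$
\bar H\le\mathrm{ks}(Z')+\frac1LH(Y_{[L]}\mid\hat Z_{[L]}).\tag{25}
$$

For $L=1$, the last term is at most $H_0+\frac d2\log\hat s$, by the maximum entropy property of Gaussians. Refining the quantizer shows that the second bracket is nonnegative.

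By data processing and (25),

$$
\begin{aligned}
D\big(\mathrm{Law}(Y_{[L]})\,\|\,\mathrm{Law}(\hat Z_{[L]}+\rho_{[L]})\big)
&\le L\Big(H_0+\frac d2(\hat s-1)\Big)-H(Y_{[L]}\mid\hat Z_{[L]})\\
&\le L\Big(\frac d2(\hat s-1)+\mathrm{ks}(Z')-\mathcal I\Big).
\end{aligned}
$$

Refine the quantizer, and use lower semicontinuity together with $\mathrm{ks}(Z')\le\Lambda(\lambda)$. This gives (20). ∎

*Proof of Theorem 14.* Lemma 13 gives $V\ge\bar H$.

If $\Delta\to0$ along minimizing joinings, then all three brackets in (19) tend to zero. Hence $s\to1$, $\mathrm{ks}(Z')\to\mathcal I$ and $\Lambda\to\mathcal I$. By (20), $Z'_{[L]}+\rho_{[L]}$ converges in law to $Z_{[L]}+\rho_{[L]}$. Dividing the characteristic functions by that of $\rho_{[L]}$ proves (b).

If $\Delta=0$, the same argument shows that $Z'$ has the law of $Z$ and that $\mathrm{ks}(Z)=\mathcal I$. This proves (c).

It remains to construct models with $V$ close to $\bar H$. We realize a source code by a horseshoe.

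**Step 1: The code.** The coupling of $Y$ with $Z$ has information rate $\mathcal I$ and mean squared error $dR$. We apply the source coding theorem for stationary ergodic sources (Gallager, 1968, Section 9.8). For every $\gamma>0$, it gives arbitrarily large $L$ and a codebook of at most $e^{L(\mathcal I+\gamma)}$ words in $(\mathbb R^d)^L$, such that the word nearest to $Y_{[L]}$ has mean squared error at most $dR+\gamma$ per letter. Repeating words if necessary, we take the codebook to be $c_1,\dots,c_{2^r}$, where $r=\lceil L(\mathcal I+\gamma)/\log2\rceil$.

**Step 2: The drift.** Fix $\alpha>2$. Let $\psi$ be Smale's (1967) horseshoe diffeomorphism of $\mathbb R^2$, with two affine branches of expansion factor $\alpha$, and with $\psi(z)=z/e$ outside a compact set. Its chain recurrent set consists of a sink and a hyperbolic set $\Sigma$ on which $\psi$ is the full shift on two symbols.

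Compactly supported diffeomorphisms of the plane are isotopic to the identity through such diffeomorphisms (Smale, 1959). Apply this to $e\psi$, with an isotopy that is constant near its endpoints, and multiply the isotopy by $e^{-t}$. It follows that $\psi$ is the time-one map of a smooth $1$-periodic vector field $v(t,z)$ that equals $-z$ for large $|z|$.

Write points of $\mathbb R^n$ as $(w,z,z')\in\mathbb R^2\times\mathbb R^2\times\mathbb R^{n-4}$. Let $2\pi\theta$ be the polar angle of $w$, and let $w^\perp$ be $w$ rotated by $\pi/2$. Let $\chi$ be a smooth cutoff supported in $(1/2,2)$ and equal to one near $1$. Define $f$ by

$$
\begin{aligned}
L\dot w&=\frac{1-|w|^2}{1+|w|^2}\,w+2\pi w^\perp,\\
L\dot z&=r\,\chi(|w|)\,v(r\theta,z)-r\,\big(1-\chi(|w|)\big)\,z,\\
L\dot z'&=-z'.
\end{aligned}
$$

This drift satisfies Assumption 1. The circle $|w|=1$ attracts every $w\ne0$. One revolution along it takes time $L$ and acts on $z$ by $\psi^r$. Thus $\Omega$ consists of the hyperbolic equilibrium at the origin and the suspensions of the sink and of $\Sigma$. Near these suspensions, the radial and $z'$ directions decouple and contract. Hence $f$ is hyperbolic.

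**Step 3: The observation function.** Let $\Sigma_1,\dots,\Sigma_{2^r}$ be the cylinders of length $r$ in $\Sigma$, placed in the section $w=(1,0)$, $z'=0$. On their union, $\varphi_L$ is the full shift on $2^r$ symbols. The sets $\varphi_j(\Sigma_i)$, $0\le j<L$, are disjoint and compact. Choose a smooth, compactly supported $h$ that equals the $j$-th letter of $c_i$ on $\varphi_j(\Sigma_i)$.

For $y\in\mathcal Y$, let $x(y)$ be the point whose itinerary under $\varphi_L$ lists the codewords nearest to the successive blocks of $y$, with ties broken by index. Then $x(\tau^Ly)=\varphi_Lx(y)$. Therefore

$$
\lambda=\frac1L\sum_{j<L}\mathrm{Law}\big(\varphi_jx(Y),\tau^jY\big)
$$

is a joining. It has $\Lambda(\lambda)=(r/L)\log\alpha$ and $\int\ell\,d\lambda\le H_0+\gamma/(2R)$. Letting $L\to\infty$, $\alpha\to2$ and $\gamma\to0$ gives $\inf_{\mathcal M}V\le H_0+\mathcal I=\bar H$. ∎

In Step 2, one may replace the horseshoe by an orientation-preserving map of Plykin (1974), whose chain recurrent set consists of a hyperbolic attractor and finitely many sources. The resulting hyperbolic drift has $\Lambda_{\min}>0$, as required in Theorem 15.
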